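\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\kb}{\bar{k}}
\newcommand{\Fq}{\mathbb{F}_q}

\begin{document}

\title{Clustered Distributed Storage Against Byzantine Switches:\\ Capacity Below the Cut-Set Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a storage system of $L$ clusters, each with $m\ge2$ nodes, in which an adversary rewrites the repair traffic crossing the switches of $t$ unknown clusters. She cannot write to any node or interfere with data collection. Repair is functional, and all other clusters help. For the rack-aware repair model, let $B(s)$ be the cut-set bound when $s$ switches are removed. We determine the capacity for every storage size and repair bandwidth, with vanishing error over any prescribed number of repairs. It is $B(t)$ if the adversary sees only her switches, but $B(mt)$ if she can also read the nodes behind them. Read access thus multiplies the effective number of lost switches by the cluster size. The converse covers nonlinear, randomized and time-varying codes. Against an omniscient adversary, the zero-error capacity over unlimited repairs is shown to be $B(2mt)$ in the minimum-storage regime. For repair without in-rack pooling, we bound the capacity against the reading adversary for all parameters and determine it in two regimes.
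\end{abstract}

\section{Introduction}

A distributed storage system (DSS) keeps a file on $n$ unreliable nodes so that any $k$ of them can return it. Failed nodes are rebuilt from data sent by the survivors, and the size of the storable file depends on both the node size and the repair bandwidth \cite{Dimakis}. In data centers the nodes are grouped into racks, or clusters, and traffic between racks passes through top-of-rack switches. The capacity of such systems without an intruder is known \cite{Sohn,Prakash,Hou}.

Choi, Sohn, Yoon and Moon \cite{Choi} pointed out that the switch is a natural target for an intruder. Their \emph{node-restricted} eavesdropper listens to some switches and has no access to the nodes. Their \emph{cluster-restricted} eavesdropper reads nodes in a limited number of clusters. They bounded the secrecy capacity in both models (see also \cite{ChoiJ}) and left open how much can be stored against an active adversary. This paper addresses that question for an adversary who forges the traffic through her switches.

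Earlier work on active attacks lets the adversary alter nodes or helper data. Pawar, El Rouayheb and Ramchandran \cite{Pawar} defined the resiliency capacity, gave cut-set bounds, and attained them in the bandwidth-limited regime; see also \cite{Bitar}. Codes that tolerate faulty helpers appear in \cite{Rashmi,YeBarg}, and for racks in \cite{Wang}. The spread of errors through repair is studied in \cite{Silberstein}. Cut-set bounds are known to fail in some general adversarial networks \cite{Kosut,Beemer}. A corrupt switch raises a different problem, because the nodes behind it are honest. They can protect their data with local redundancy, but since the corrupt switches are unknown, every cluster must pay for that redundancy.

Our main contribution is the exact solution of this tradeoff. Suppose that each of $L$ clusters has $m\ge 2$ nodes of size $\alpha$, and let $\kb=\lfloor k/m\rfloor$. In the rack-aware model \cite{Hou}, a new node reads its own cluster freely and receives an amount $\beta$ from each other cluster. With $s$ switches removed, the cut-set bound is
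\[
B(s)=(k-\kb)\alpha+\sum_{p=s+1}^{\kb}\min\{\alpha,(L-p)\beta\}.
\]
Let the adversary control the repair traffic of a fixed set of $t$ switches, while the initial placement and the data collection are left intact. We prove the following for functional repair in this model.
\begin{itemize}
\item If she also reads the nodes behind her switches, the capacity is $B(mt)$ for all $\alpha$ and $\beta$ (Theorem~\ref{thm:main}). This is the main result.
\item If she sees only her switches, the capacity is $B(t)$ (Theorem~\ref{thm:nr}). This baseline uses known hashing ideas.
\item If she is omniscient, the capacity is $B(2mt)$, provided that $\alpha\le(L-\kb)\beta$ or $2mt\ge\kb$ (Theorem~\ref{thm:om}).
\end{itemize}
The first two statements concern vanishing error over any number of repairs fixed in advance. The third concerns zero error over unlimited repairs. We also treat the repair models of \cite{Choi}, in which helpers do not pool their contents (Theorems~\ref{thm:nr}--\ref{thm:asym}).

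The main converse rests on an attack that shows each compromised cluster a plausible but false picture of the rest of the system. The cluster gradually forgets its original content. We prove that whatever it retains must be stored redundantly inside it, and that an uncompromised cluster bears the same cost.

Section~\ref{sec:back} sets up the model. Sections~\ref{sec:nr}, \ref{sec:cr} and \ref{sec:om} treat the three adversaries in order of increasing knowledge. Section~\ref{sec:con} concludes.

\section{Backgrounds}\label{sec:back}

\subsection{Clustered Distributed Storage Systems}

There are $n=Lm$ node positions in $L$ clusters of size $m\ge2$, and $t$ clusters are compromised. (In \cite{Choi}, $m$ and $t$ are written $n_I$ and $L_c$.) A data collector contacts any $k<n$ nodes. Write $k=\kb m+r$ with $0\le r<m$. We assume $1\le t\le\kb$.

All sizes are positive and are measured in units of $N\ge1$ bits, where $N$ is the block length. Each node stores $\alpha$ units. Nodes fail one at a time, a newcomer takes the failed position, and the survivors keep their contents. The sequence of failed positions is the \emph{history}. We use two repair models.
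\begin{itemize}
\item \emph{Rack-aware repair} \cite{Hou}. The newcomer receives the full contents of the other nodes in its cluster, so we set $\beta_I=\alpha$. Each other cluster sends $\beta$ units computed from all of its nodes.
\item \emph{Asymmetric repair} \cite{Sohn,Choi}. Each node in the same cluster sends $\beta_I$ units, and each other node sends $\beta_c$ units. \emph{Symmetric repair} is the case $\beta_I=\beta_c=\beta$.
\end{itemize}
All operations may be nonlinear and may depend on the history. The encoder, the newcomers and the senders of cross-cluster messages may use fresh private coins. A message inside a cluster is a deterministic function of its sender's content and the history. For rack-aware repair this is no restriction.

For $1\le p\le\kb$, put
\[
x_p=\begin{cases}(L-p)\beta,&\text{rack-aware repair},\\ (n-k+\kb-p)\beta_c,&\text{asymmetric repair},\end{cases}
\]
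and in either model let
\begin{equation}\label{eq:B}
B(s)=(k-\kb)\alpha+\sum_{p=s+1}^{\kb}\min\{\alpha,x_p\}.
\end{equation}
The sequence $x_p$ is decreasing. Empty sums are zero.

\subsection{Information Flow Graph}

In the flow graph of a history \cite{Dimakis}, every node that ever exists has an input vertex and an output vertex, joined by an edge of capacity $\alpha$. The source feeds the initial nodes, and the collector reads its nodes, through edges of infinite capacity. Each repair message is an edge whose capacity is its size. In rack-aware repair, a cross-cluster message starts at a relay vertex, which has infinite edges from all current nodes of the helper cluster.

Given an ordered set $K$ of positions and $v\in K$, call a position other than $v$ \emph{fresh for $v$} if it lies outside $K$ or comes after $v$. A helper cluster is fresh if it contains a fresh position. We use the following form of the standard cut estimate.

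\begin{lemma}\label{lem:cut}
Delete the links between any chosen pairs of clusters, and let the collector read the positions $K$. For some ordering of $K$, the minimum cut is at least $\sum_{v\in K}\min\{\alpha,\gamma(v)\}$, where $\gamma(v)$ is the bandwidth that $v$ receives from fresh helpers over the remaining links.
\end{lemma}
\begin{proof}
Take a minimum cut. For each $v\in K$, select the earliest node at position $v$ whose output vertex is on the collector's side. Order $K$ by the creation times of these nodes. If the input vertex of a selected node is on the source's side, its storage edge is cut. Otherwise it is a newcomer. When it was created, the output vertices at all fresh positions were on the source's side, and hence so were the relays of all fresh clusters. Thus incoming edges of total capacity at least $\gamma(v)$ are cut.
\end{proof}

\subsection{Adversary Model and Resiliency Capacity}

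The adversary knows the code and has unlimited computing power. Before encoding, she selects a set $T$ of $t$ clusters. She may replace every repair message that enters or leaves a cluster of $T$, and she chooses the history and the collector. She cannot alter stored data, messages inside a cluster, the initial placement, or the collector's download. We distinguish three levels of knowledge.
\begin{itemize}
\item The \emph{node-restricted} adversary sees the messages that she may replace.
\item The \emph{cluster-restricted} adversary also sees the contents of all nodes in $T$.
\item The \emph{omniscient} adversary sees everything.
\end{itemize}
For the first two, a rate $R$ is achievable if, for every lifetime $\tau$ and every $\epsilon>0$, some code with some $N$ stores a uniform file $F$ of at least $RN$ bits with error probability at most $\epsilon$ under every attack with at most $\tau$ failures. The suprema of these rates are the resiliency capacities $C_{\rm NR}$ and $C_{\rm CR}$. Our codes work even if these adversaries are told the file, and our attacks do not need it. For the omniscient adversary, $C_{\rm OM}$ is the supremum of the rates of codes that never err, however long the history is.

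The \emph{$T$-run} is the evolution of the system when every message entering or leaving a cluster of $T$ is replaced by zeros.

We will use one elementary fact. Let $V$ be a collection of random variables determined before some repair, and let $W$ be the content of the newcomer. Let $X$ consist of the messages it receives, except those that are constant or whose sender's whole content is part of $V$. Then $W$ is produced from $(V,X)$ and fresh coins, so
\begin{equation}\label{eq:fact}
I(F;W\mid V)\le I(F;X\mid V)\le H(X).
\end{equation}

\section{Node-Restricted Adversary Model}\label{sec:nr}

An adversary confined to the switches can do no more harm than by turning them off.

\begin{theorem}[Node-restricted adversary: resiliency capacity]\label{thm:nr}
For rack-aware repair, $C_{\rm NR}=B(t)$. For symmetric repair,
\begin{equation}\label{eq:sym}
C_{\rm NR}=t\sum_{i=1}^{m}\min\{\alpha,(m-i)\beta\}+\sum_{i=mt+1}^{k}\min\{\alpha,(n-i)\beta\}.
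\end{equation}
\end{theorem}

The right side of \eqref{eq:sym} is the expression that bounds the secrecy capacity in \cite[Theorem~1]{Choi}.

\begin{proof}[Proof of the upper bounds]
Consider the $T$-run with $T=\{1,\dots,t\}$. The collector reads clusters $1,\dots,\kb$ and $r$ nodes of the next cluster. For rack-aware repair, fail one node in each of the clusters $1,\dots,\kb$, in this order. Apply the chain rule to the $k-\kb$ surviving contacted nodes and then to the newcomers. By \eqref{eq:fact}, newcomer $p$ adds no information about $F$ if $p\le t$, and at most $\min\{\alpha,x_p\}$ units otherwise. For symmetric repair, fail all $k$ contacted nodes, cluster by cluster. Their contributions are at most the successive terms of \eqref{eq:sym}. Fano's inequality gives both bounds.
\end{proof}

We describe the code in a form that also serves Section~\ref{sec:cr}. Fix $0\le a\le\alpha$ and $0\le b\le\beta_I$, and split the system into two layers.
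\begin{itemize}
\item The \emph{local layer} has storage $a$, intra-cluster bandwidth $b$, and no cross-cluster links.
\item The \emph{global layer} has storage $u=\alpha-a$, intra-cluster bandwidth $\beta_I-b$, and all the cross-cluster bandwidth.
\end{itemize}
Their flow graphs share only the source and the collector, so their minimum cuts add. The \emph{safe graph} is obtained by deleting all cross-cluster links that touch $T$. For the cluster-restricted adversary we also delete the global layer of every cluster in $T$.

The next lemma combines generic linear network coding \cite{KM} with secret linear hashes, as used in \cite{Jaggi,Dikaliotis}. Each cluster keeps its own hash and never sends it through its switch.

\begin{lemma}\label{lem:code}
Let $M$ and all the sizes be integers. If the safe graph has minimum cut at least $M$ for every $T$, history and collector, then the rate $M$ is achievable against the corresponding adversary.
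\end{lemma}
\begin{proof}
Fix $\tau$. Let $q$ be a power of two, and regard the file as a matrix $F\in\Fq^{M\times\ell}$. One unit of storage or bandwidth carries one \emph{packet} $(v,y)\in\Fq^M\times\Fq^\ell$. Its \emph{header} is $v$, and it is \emph{correct} if $y=vF$. The initial packets are correct. Every later packet is a linear combination of the packets available to its maker in the same layer.

\emph{Admissible headers.} Treat the entries of the initial headers, and all combining coefficients in all histories of length at most $\tau$, as distinct indeterminates. Give each stored or transmitted packet $e$ a finite list $\Lambda_e$ of polynomial vectors. For an initial packet the list consists of its header. If $e$ is formed as $\sum_i\lambda_ie_i$, the list consists of all $\sum_i\lambda_iv_i$ with $v_i\in\Lambda_{e_i}\cup\{0\}$. Values for the indeterminates are fixed below.

\emph{Tests.} For each cluster $c$, the encoder draws an independent uniform $\theta_c\in\Fq$. Let $\boldsymbol\theta_c=(1,\theta_c,\dots,\theta_c^{\ell-1})^{\mathsf T}$. Every node of $c$ stores the key $(\theta_c,F\boldsymbol\theta_c)$, and a newcomer copies it from a node of the same cluster. The newcomer accepts a cross-cluster packet $e=(v,y)$ only if $v\in\Lambda_e$ and
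\begin{equation}\label{eq:test}
y\boldsymbol\theta_c=v(F\boldsymbol\theta_c).
\end{equation}
Otherwise it uses the zero packet.

Call a key \emph{hidden} if the adversary cannot read its cluster. Consider an ideal experiment in which each test \eqref{eq:test} with a hidden key is replaced by the exact test $y=vF$. There, all packets are independent of the hidden $\theta_c$. Hence a given incorrect packet satisfies \eqref{eq:test} for a given hidden key with probability at most $\ell/q$. The real and ideal experiments agree until this first happens. They therefore agree throughout except with probability $Q\ell/q$, where the number $Q$ of tests, including those of the collector below, is bounded independently of $\ell$ and $q$. In the ideal experiment, all packets of the safe graph are correct and have admissible headers, so none is rejected.

\emph{Rank.} Fix $T$, the history and the collector. By Menger's theorem the safe graph has $M$ edge-disjoint unit paths ending in $M$ collected packets. Each packet that enters the safe graph over a deleted link has, after testing, a header in $\Lambda_e\cup\{0\}$. Fix a choice of these headers. The determinant of the $M$ collected headers is then a polynomial. It is nonzero: give the paths distinct unit vectors as initial headers, set the coefficients along them to one, and set all others to zero. There are finitely many such polynomials. For large $q$, we can thus fix values at which none of them vanishes.

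\emph{Decoding.} Local packets are always correct. If their headers have rank $M$, the collector solves for $F$. Otherwise it has contacted a node whose global layer is in the safe graph, and that node holds a hidden key. The collector discards every packet that violates \eqref{eq:test} for some key it has read. All keys are intact, so in the ideal experiment exactly the correct packets remain, and they determine $F$.

The size constraints hold with $N=(\ell+2M+1)\log_2q$, so the rate is $M\ell/(\ell+2M+1)$. Take $\ell$ large and then $q$ large.
\end{proof}

All our capacity formulas are homogeneous and continuous in the sizes. Scaling and rational approximation from below therefore remove the integrality assumption.

\begin{proof}[Proof of achievability in Theorem~\ref{thm:nr}]
Take $a=b=0$ and apply Lemma~\ref{lem:cut}. In rack-aware repair, a position contributes $\alpha$ unless it is the last one of a fully contacted cluster. There are at most $\kb$ such positions. For $s\le\kb-t$, the $s$th of them outside $T$ has at least $L-t-s$ fresh helper clusters, so it contributes at least $\min\{\alpha,x_{t+s}\}$. At most $t$ last positions are not covered by this estimate, and each loses at most $\alpha$. The cut is thus at least $(k-t)\alpha-\sum_{p=t+1}^{\kb}(\alpha-x_p)^+=B(t)$.

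In symmetric repair, the positions form $t$ groups of size $m$ and one of size $n-mt$, with no links between groups. Put $\phi(s)=\sum_{i=0}^{s-1}\min\{\alpha,i\beta\}$. A group of size $s$ with $j$ uncontacted positions contributes at least $\phi(s)-\phi(j)$. The numbers $j$ sum to $n-k$, and $\phi$ is superadditive. The cut is therefore at least $t\phi(m)+\phi(n-mt)-\phi(n-k)$, which equals \eqref{eq:sym}.
\end{proof}

\section{Cluster-Restricted Adversary Model}\label{sec:cr}

A small example shows the effect of read access. Suppose that a cluster of two nodes stores independent symbols $A_1,A_2$, and repairs either one by obtaining $A_1+A_2$ from outside. If its switch is turned off, the cluster can still preserve one symbol by copying it. Now let the adversary supply false sums that the cluster cannot recognize. She replaces $A_1$ at the first failure and $A_2$ at the second, and nothing of the original content remains. We show that a quantitative version of this attack applies to every code.

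\subsection{Upper Bound}

For $0\le a\le\alpha$, define
\begin{align}
f(a)&=\sum_{i=1}^m\min\{a,(m-i)\beta_I\}
=\min_{0\le j\le m-1}\Big\{ja+\binom{m-j}{2}\beta_I\Big\},\label{eq:f}\\
g(a)&=f(a)+m(\alpha-a).\nonumber
\end{align}
Both functions are concave. One may think of $f(a)$ as the amount that a cluster can maintain unaided with storage $a$ per node, and of $g(a)$ as the most that it can then hold in total.

\begin{theorem}[Cluster-restricted adversary: upper bound]\label{thm:ub}
In both repair models and for all sizes, $C_{\rm CR}\le\max_{0\le a\le\alpha}\Psi(a)$, where
\begin{equation}\label{eq:psi}
\Psi(a)=tf(a)+\sum_{p=t+1}^{\kb}\min\{g(a),\,(m-1)\alpha+x_p\}+r\alpha .
\end{equation}
\end{theorem}

The proof uses Han's inequality \cite{Han} in the following form. For $Z=(Z_1,\dots,Z_m)$, any $U$ and any $j\le m$, some set $J$ of $j$ indices satisfies
\begin{equation}\label{eq:han}
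H(Z_J\mid U)\ge \frac jm H(Z\mid U).
\end{equation}
Forging data by sampling from a conditional distribution is familiar from the simulatability condition of \cite{MW}. Here the sampling is iterated until it no longer destroys an appreciable amount of information.

\begin{proof}
Let $\mathcal P$ be the set of pairs $(S,c)$, where $S$ is a set of $t$ clusters and $c\notin S$ is a cluster. Fix $\delta,\epsilon>0$. Take a code of rate $R$ and error at most $\epsilon$, with lifetime
\begin{equation}\label{eq:tau}
\tau\ge m(\kb+1)\big(|\mathcal P|m\alpha/\delta+1\big).
\end{equation}

\emph{Step 1) Simulating the outside of a cluster.}
A \emph{block} is a nonempty sequence of distinct positions in one cluster. In this proof, histories come with a division into blocks. Let the block $\sigma$ in cluster $c$ follow the history $h$, and let $J$ be the set of positions of $c$ that are not in $\sigma$. Let $Y_\sigma$ consist of
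\begin{itemize}
\item the contents of the nodes in $J$, and
\item the messages that each node of $\sigma$ sends, before its own failure, to the earlier newcomers of $\sigma$.
\end{itemize}
Then $Y_\sigma$ is a function of the state of $c$ after $h$. With $j=|J|$,
\begin{equation}\label{eq:Y}
H(Y_\sigma)\le\Big(j\alpha+\binom{m-j}2\beta_I\Big)N.
\end{equation}
Let $X_\sigma$ be all the cross-cluster messages delivered to $c$ during $\sigma$. The state of $c$ after the block is a function of $Y_\sigma$, $X_\sigma$ and the coins of the newcomers. No node outside $c$ changes during the block. Hence, in any $S$-run, these coins are independent of $(Y_\sigma,X_\sigma)$.

For $(S,c)\in\mathcal P$, define the \emph{$(S,c)$-simulation} as follows. At the start of each block $\sigma$ in $c$, the adversary reads the cluster and computes the value $y$ of $Y_\sigma$. She draws $X_\sigma$ afresh from its conditional law given $Y_\sigma=y$ in the $S$-run with the same history, and delivers these messages to $c$.

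Let $Z^h$ be the state of $c$ after $h$ under this simulation, and let $Z^0$ be its initial state. By induction on the blocks, $(Y_\sigma,X_\sigma)$ has the same law as in the $S$-run. So the simulation is well defined, and it has two properties.
\begin{enumerate}
\item[(P1)] $Z^h$ has the same law as the state of $c$ after $h$ in the $S$-run.
\item[(P2)] $Z^0\to Z^h\to Y_\sigma\to Z^{h\sigma}$ is a Markov chain for each block $\sigma$ in $c$. Blocks in other clusters leave the state unchanged.
\end{enumerate}

\emph{Step 2) A stable history.}
Put $\kappa_{S,c}(h)=I(Z^0;Z^h)/N$. By (P2), it cannot increase when $h$ is extended. Hence neither can
\[
\Phi(h)=\sum_{(S,c)\in\mathcal P}\kappa_{S,c}(h)\in[0,|\mathcal P|m\alpha].
\]
Start with the empty history. As long as some extension by at most $\kb+1$ blocks lowers $\Phi$ by more than $\delta$, make that extension. This stops after at most $|\mathcal P|m\alpha/\delta$ rounds, so by \eqref{eq:tau} all histories considered are within the lifetime. Let $h$ be the final history, and write $\kappa_{S,c}=\kappa_{S,c}(h)$. No extension of $h$ by at most $\kb+1$ blocks lowers any $\kappa_{S,c}$ by more than $\delta$.

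\emph{Step 3) Retained information forces redundancy.}
Fix $(S,c)$. Let $h'$ extend $h$ by at most $\kb$ blocks, and set
\[
u'=\frac{H(Z^{h'}\mid Z^0)}{mN}\in[0,\alpha].
\]
Given $j\le m-1$, choose $J$ by \eqref{eq:han} so that $H(Z^{h'}_J\mid Z^0)\ge ju'N$. Let $\sigma$ list the other positions of $c$. Since $Y_\sigma$ contains $Z^{h'}_J$, Step 2, (P2) and \eqref{eq:Y} give
\[
\kappa_{S,c}-\delta\le\frac{I(Z^0;Z^{h'\sigma})}N\le\frac{H(Y_\sigma)-H(Y_\sigma\mid Z^0)}N
\le j(\alpha-u')+\binom{m-j}2\beta_I .
\]
Minimizing over $j$ yields $\kappa_{S,c}-\delta\le f(\alpha-u')$.

Let $a_{S,c}$ be the least $a\in[0,\alpha]$ with $f(a)\ge\kappa_{S,c}-\delta$. It does not depend on $h'$, and we have just shown that it exists and that $u'\le\alpha-a_{S,c}$. Since $H(Z^{h'})=I(Z^0;Z^{h'})+mu'N$, we obtain
\begin{equation}\label{eq:key}
\kappa_{S,c}\le f(a_{S,c})+\delta,\qquad \frac{H(Z^{h'})}N\le g(a_{S,c})+\delta .
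\end{equation}
By (P1), the second inequality also bounds the entropy of cluster $c$ after $h'$ in the $S$-run, in which $c$ is not compromised.

\emph{Step 4) The attack.}
Order the clusters as $c_1,\dots,c_L$ and let $T=\{c_1,\dots,c_t\}$. For each $p\le t$, choose a set $S_p$ of $t$ clusters that does not contain $c_p$. The adversary runs the $(S_p,c_p)$-simulation on each $c_p\in T$, with independent coins. She replaces all messages from $T$ to the other clusters by zeros, so those clusters evolve exactly as in the $T$-run.

The history is $h$, followed by one failure in each of $c_{t+1},\dots,c_{\kb}$, in this order. The collector reads $c_1,\dots,c_{\kb}$ and $r$ nodes of $c_{\kb+1}$. Its data $D$ consist of the final states $Z_T$ of the compromised clusters, the $r$ extra nodes $V_0$, and, for $t<p\le\kb$, the $m-1$ survivors $V_p$ and the newcomer $W_p$ of $c_p$.

The states $Z_T$ arise from the initial states $Z_T^0$ through independent channels, one for each cluster. Hence
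\[
I(F;Z_T)\le I(Z^0_T;Z_T)\le N\sum_{p\le t}\kappa_{S_p,c_p}.
\]
With $V=(V_0,V_{t+1},\dots,V_{\kb})$, the chain rule gives
\[
I(F;D)\le I(F;Z_T)+r\alpha N+\sum_{p=t+1}^{\kb}\Big[H(V_p)+I(F;W_p\mid Z_T,V,W_{t+1},\dots,W_{p-1})\Big].
\]
We bound each bracket in two ways. First, it is at most $H(V_p,W_p)$, which by \eqref{eq:key} is at most $(g(a_{T,c_p})+\delta)N$. Second, by \eqref{eq:fact} it is at most $((m-1)\alpha+x_p)N$. Indeed, in rack-aware repair only the messages from $c_{p+1},\dots,c_L$ are counted in \eqref{eq:fact}. In asymmetric repair only those from the $n-k$ uncontacted nodes and the $\kb-p$ nodes yet to fail are counted.

Fano's inequality, with $h_2$ the binary entropy function, now gives
\[
(1-\epsilon)R-h_2(\epsilon)\le\sum_{p\le t}f(a_{S_p,c_p})+\sum_{p=t+1}^{\kb}\min\{g(a_{T,c_p}),(m-1)\alpha+x_p\}+r\alpha+\kb\delta .
\]

\emph{Step 5) Averaging.}
This inequality holds for every ordering and every choice of the sets $S_p$. Choose them uniformly at random. Then each $(S_p,c_p)$ with $p\le t$, and each $(T,c_p)$ with $p>t$, is uniform on $\mathcal P$. Let $a$ be the mean of $a_{S,c}$ over $\mathcal P$. Every term is concave in its argument, so Jensen's inequality gives $(1-\epsilon)R-h_2(\epsilon)\le\Psi(a)+\kb\delta$. Let $\epsilon$ and $\delta$ tend to zero.
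\end{proof}

\subsection{Rack-Aware Repair Model}

\begin{theorem}[Cluster-restricted adversary: resiliency capacity]\label{thm:main}
For rack-aware repair with any $\alpha$ and $\beta$, and for asymmetric repair with $\beta_I\ge\alpha$ and any $\beta_c$,
\[
C_{\rm CR}=B(mt)=(k-\kb)\alpha+\sum_{p=mt+1}^{\kb}\min\{\alpha,x_p\}.
\]
\end{theorem}
\begin{proof}
Put $u=\alpha-a$. Here $f(a)=(m-1)a$ and $g(a)=(m-1)\alpha+u$, so
\begin{equation}\label{eq:psi2}
\Psi(a)=(k-\kb)\alpha+\sum_{p=t+1}^{\kb}\min\{u,x_p\}-t(m-1)u .
\end{equation}
The sum has at most $t(m-1)$ terms with $p\le mt$, and each is at most $u$. Hence $\Psi(a)\le B(mt)$. Equality holds at
\[
u=\begin{cases}\min\{\alpha,x_{mt+1}\},&mt<\kb,\\0,&mt\ge\kb.\end{cases}
\]
By Theorem~\ref{thm:ub}, it remains to show that $\Psi(a)$ is achievable.

Use Lemma~\ref{lem:code} with $b=a$. In each layer, the intra-cluster bandwidth is then at least the storage. So in Lemma~\ref{lem:cut}, a position contributes its full storage unless it is the last one of a fully contacted cluster. In particular, the local layer has minimum cut at least $(k-\kb)a$.

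The collector reads at least $k-mt$ positions outside $T$. For the global layer keep exactly $k-mt$ of them, which cannot raise the minimum cut. They fill $j\le\kb-t$ clusters. Consider the $s$th of the $j$ last positions. In rack-aware repair it has $L-t-s$ fresh helper clusters, so its fresh bandwidth is $x_{t+s}$. In asymmetric repair it has at least $n-k+j-s$ fresh helpers in other clusters outside $T$, so its fresh bandwidth is at least $x_{\kb-j+s}$. In both cases the indices are distinct and lie in $\{t+1,\dots,\kb\}$. The minimum cut of the safe graph is therefore at least
\[
(k-\kb)a+(k-mt)u-\sum_{p=t+1}^{\kb}(u-x_p)^+ ,
\]
which equals \eqref{eq:psi2}.
\end{proof}

\subsection{Asymmetric Repair Model}

The upper bound can also be attained when the intra-cluster bandwidth is a real constraint. The next result includes symmetric repair.

\begin{theorem}[Cluster-restricted adversary: arbitrary intra-cluster bandwidth]\label{thm:asym}
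Consider asymmetric repair with $m\mid k$ and $\alpha\le(n-k-m+1)\beta_c$. For every $\beta_I$,
\[
C_{\rm CR}=\kb f(a^*)+(k-mt)(\alpha-a^*),\qquad a^*=\min\{\alpha,\lfloor mt/\kb\rfloor\beta_I\}.
\]
\end{theorem}
\begin{proof}
Since $r=0$,
\begin{equation}\label{eq:A}
\Psi(a)\le tf(a)+(\kb-t)g(a)=\kb f(a)+(k-mt)(\alpha-a).
\end{equation}
The right side is concave, and its slope for $(s-1)\beta_I<a<s\beta_I$ is $mt-s\kb$ when $1\le s\le m$. It is thus largest at $a^*$.

For achievability, use Lemma~\ref{lem:code} with $a=a^*$ and $b=\beta_I$. In the local layer, a cluster with $j$ contacted positions contributes at least $\sum_{i\le j}\min\{a,(m-i)\beta_I\}\ge jf(a)/m$. The total is at least $\kb f(a)$. In the global layer, keep exactly $k-mt$ contacted positions outside $T$. This leaves $n-k$ other positions outside $T$. Each kept position has at most $m-1$ of them in its own cluster, so its fresh bandwidth is at least $(n-k-m+1)\beta_c\ge\alpha-a$. The global layer thus contributes at least $(k-mt)(\alpha-a)$, and \eqref{eq:A} is attained.
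\end{proof}

\subsection{Discussions on Cluster-Restricted Adversary}

In Theorem~\ref{thm:main}, the capacity equals $(k-\kb)\alpha$ exactly when $mt\ge\kb$. This rate needs only one parity in each cluster and no cross-cluster traffic, so it is also the capacity for $t>\kb$. If $m\ge L-1$, a single compromised cluster already makes all cross-cluster repair bandwidth worthless. For instance, take $n=100$, $k=85$, $L=10$ and $t=1$ with rack-aware repair. Then $C_{\rm NR}=84\alpha$ once $\beta\ge\alpha/2$, whereas $C_{\rm CR}=77\alpha$ for every $\beta$.

There are two obvious designs. One repairs only locally ($a=\alpha$). The other treats the compromised clusters as entirely lost ($a=0$). When $mt<\kb$, the first falls short of capacity by $\sum_{p=mt+1}^{\kb}\min\{\alpha,x_p\}$, and the second by $\sum_{p=t+1}^{mt}(\alpha-x_p)^+$. Both are then strictly suboptimal if $\alpha>x_{mt}$.

The same happens under symmetric repair. Take $n=100$, $k=80$, $L=10$, $t=3$ and $\alpha=10\beta$. The two obvious designs store $360\beta$ and $500\beta$, and the cut-set value \eqref{eq:sym} is $635\beta$. By Theorem~\ref{thm:asym}, the capacity is $542\beta$.

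Finally, the number of repairs in \eqref{eq:tau} does not depend on $N$. Longer blocks therefore do not postpone the attack.

\section{Omniscient Adversary Model}\label{sec:om}

\begin{theorem}[Omniscient adversary: zero-error capacity]\label{thm:om}
For rack-aware repair with any $\alpha$ and $\beta$,
\begin{equation}\label{eq:om}
C_{\rm OM}\le\big(k-\min\{\kb,2mt\}\big)\alpha .
\end{equation}
Equality holds if $\alpha\le(L-\kb)\beta$ or $2mt\ge\kb$. In these cases $C_{\rm OM}=B(2mt)$.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Since no error is allowed, we may fix all coins. Let $W^h_c(F)$ be the state of cluster $c$ after history $h$ when nothing is tampered with. Let $W^h_{c,-i}(F)$ be this state without node $i$.

Define sets of files $A_c^h(F)$ recursively. For the empty history the set is $\{F\}$. A failure outside $c$ leaves it unchanged. When node $i$ of $c$ fails after $h$, add every file $F''$ such that $W^h_{c,-i}(F'')=W^h_{c,-i}(F')$ for some $F'\in A^h_c(F)$.

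If the true file is $F$ and $G\in A_c^h(F)$, the adversary can bring $c$ to the state $W_c^h(G)$ using its switch alone. She follows a chain of files from $F$ to $G$ given by the recursion, and at each repair she delivers the messages that belong to the next file in the chain. She also replaces the outgoing messages of $c$ by those that belong to $F$, so no other cluster is affected. She can treat $t$ clusters in this way at once.

The sets only grow, and there are finitely many files. Choose $h$ to maximize $\sum_{c,F}|A_c^h(F)|$, and drop it from the notation. For each $c$, join two files if they give the same value of $W_{c,-i}$ for some $i$. Let $K_c(F)$ be the connected component of $F$. This is the common part, in the sense of \cite{GK}, of the $m$ variables $W_{c,-i}$, and it is a function of each of them. By maximality, no further failure enlarges $A_c(F)$, so $A_c(F)\supseteq K_c(F)$.

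For uniform $F$, put $u_c=H(W_c\mid K_c)/(mN)\in[0,\alpha]$. Choosing $i$ by \eqref{eq:han}, we get
\begin{align*}
H(K_c)&=H(W_{c,-i})-H(W_{c,-i}\mid K_c)\le(m-1)(\alpha-u_c)N,\\
H(W_c)&=H(K_c)+mu_cN\le\big((m-1)\alpha+u_c\big)N .
\end{align*}
Number the clusters so that $u_1\ge\dots\ge u_L$, and let $s=\min\{2t,\kb\}$. We claim that $F$ is determined by $K_1,\dots,K_s$, $W_{s+1},\dots,W_{\kb}$ and $r$ nodes of cluster $\kb+1$. Suppose that $F\ne F'$ agree on all of these. When the file is $F$, the adversary moves clusters $1,\dots,t$ to their states for $F'$. When it is $F'$, she moves clusters $t+1,\dots,s$ to their states for $F$. The collector that reads clusters $1,\dots,\kb$ and those $r$ nodes sees the same data in both cases, a contradiction. Therefore
\[
R\le(k-\kb)\alpha-(m-1)\sum_{c\le s}u_c+\sum_{c=s+1}^{\kb}u_c\le(k-\kb)\alpha+(\kb-ms)u_s .
\]
The last term is at most $(\kb-2mt)^+\alpha$, which proves \eqref{eq:om}.
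\end{proof}

\begin{proof}[Proof of achievability]
We use a standard observation. Suppose that a linear code has rank at least $M$ on every set of $k'$ nodes. Over a large enough field, it has an $M$-dimensional subcode whose words are determined by any $k'$ nodes. Indeed, this only requires a basis to avoid the zeros of finitely many nonzero minors.

\emph{Case 1) $2mt\ge\kb$.} Require the $m$ symbols of each cluster to sum to zero. Any $k$ nodes have rank at least $k-\kb$, so the observation gives the rate $(k-\kb)\alpha$. Repair ignores all cross-cluster messages.

\emph{Case 2) $2mt<\kb$ and $\alpha\le w\beta$, where $w=L-\kb$.} We apply the error-resilient construction of Ye and Barg \cite{YeBarg} to the cluster sums. Each node stores $w^L$ field symbols, indexed by $z\in\{1,\dots,w\}^L$. Let $P_c(z)$ be the sum of the symbols with index $z$ in cluster $c$. Choose distinct field elements $\lambda_{c,i}$ for $c\le L$ and $i\le w$, and impose
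\begin{equation}\label{eq:yb}
\sum_{c=1}^L\lambda_{c,z_c}^{\,e}P_c(z)=0\qquad\text{for all $z$ and }0\le e<w+2t .
\end{equation}
For each $z$ this defines an MDS code of dimension $\kb-2t$, so any $\kb-2t$ cluster sums can be prescribed freely. A set of $k-2mt$ nodes contains at most $\kb-2t$ full clusters, and hence has full rank. Store the file in a subcode of dimension $(k-2mt)w^L$ whose words are determined by any $k-2mt$ nodes.

To repair a node of $c$, group the indices into lines along which only $z_c$ varies. For each line, every other cluster $c'$ sends the sum $\mu_{c'}$ of $P_{c'}(z)$ over that line. This takes $\alpha/w\le\beta$ units. Summing \eqref{eq:yb} over a line $z^{(1)},\dots,z^{(w)}$, where $z^{(i)}_c=i$, gives
\[
\sum_{i=1}^w\lambda_{c,i}^{\,e}P_c(z^{(i)})+\sum_{c'\ne c}\lambda_{c',z_{c'}}^{\,e}\mu_{c'}=0,\qquad 0\le e<w+2t .
\]
These checks define a code of minimum distance $w+2t+1$, which corrects $w$ erasures and $t$ errors. A newcomer outside $T$ therefore recovers $P_c$ and subtracts the other nodes of its cluster. By induction, all nodes outside $T$ remain correct forever. The collector sees at most $mt$ wrong nodes. Distinct codewords differ in at least $2mt+1$ of its $k$ nodes, so it recovers the file.
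\end{proof}

\section{Conclusion}\label{sec:con}

For rack-aware repair, we have determined the whole storage--bandwidth tradeoff against Byzantine switches, with and without read access to the compromised clusters. The capacities are $B(mt)$ and $B(t)$, respectively, and an omniscient adversary lowers the capacity to $B(2mt)$ in the minimum-storage regime. The gap from the cut-set bound arises because a cluster that can be read cannot tell whether it is being deceived.

Three questions remain open. Our codes for the first two adversaries depend on a lifetime fixed in advance, and we do not know whether a single code attains the same rates over unlimited repairs. The omniscient capacity is undetermined when $2mt<\kb$ and $\alpha>(L-\kb)\beta$. For asymmetric repair outside the ranges of Theorems~\ref{thm:main} and~\ref{thm:asym}, we have not shown that Theorem~\ref{thm:ub} is tight.

\end{document}
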